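# Short Proofs for Coded Caching with Heterogeneous User Activity, with a Corrected Scaling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives short, self-contained proofs for the five theorems of Malik, Serbetci and Elia on coded caching with $K$ users and $\Lambda$ cache states, one of them in a necessarily corrected form. Two of these theorems carry the difficulty.

The first is the exact scaling law of the average delay under independent, uniform user activity, uniform association and a fixed cache fraction. We derive it from one pair of elementary non-asymptotic inequalities, which replaces a four-regime tail analysis. The low-activity case is false as originally stated. We determine the true order, which agrees with the stated one whenever $K=\Omega(\Lambda\log\Lambda)$, and we give the exact condition for agreement.

The second is the $O(\log S/\log\log S)$ guarantee for an association algorithm over $S\ge3$ time slots, each with at least $\Lambda$ requests. We prove it by using one averaging inequality twice. The proof shows that the algorithm's overflow phase is never executed, so that phase needs no analysis.

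## I. Introduction

Coded caching [2] lets one broadcast transmission serve many users by exploiting the contents of their caches. Limits on file size force users to share a limited number of cache states, and the delivery time then depends on how evenly the active users are spread over those states [3], [4], [5]. Malik, Serbetci and Elia [1] analyzed this dependence when activity is random, and when it is described by a recorded history.

The work in [1] does not single out one main theorem. Its longest proof is that of the exact scaling law (Theorem 4), and its headline algorithmic result is the approximation guarantee (Theorem 5). We simplify both proofs. We also prove Theorems 1–3, and we keep the original theorem numbers.

### A. The connection between delay, maximum loads and vector scheduling

The scaling law concerns the expected maximum of independent binomial variables. The proof in [1] adapts the balls-into-bins analysis of Raab and Steger [6]. It imports two asymptotic tail formulas, applies the first and second moment method, and expands a separate threshold in each of four regimes. Blanchard and Voráček [7] treat the finer problem of maximal binomial deviations using Chernoff and anti-concentration estimates.

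Our proof uses the standard exponential-moment bound for a maximum [8, Sec. 2.5] and the folklore device of splitting trials into blocks. The simplification is that one explicit parameter makes these two bounds match throughout the range considered in [1].

The approximation guarantee concerns vector scheduling. The algorithm in [1] is adapted from Im, Kell, Kulkarni and Panigrahi [9]. It assigns jobs greedily according to a potential, and sends jobs that overflow a threshold to a second procedure. The analysis in [9] controls the potential, bounds the total overflow volume, and then analyzes the second procedure. The proof in [1] cites two lemmas of [9] for this work.

We keep the potential and its monotonicity, both due to [9], and show that nothing overflows. Exponential-potential methods with the weaker ratio $O(\log S)$ appear in [10], [11]. Comparing the chosen machine with the average machine and summing its increments is in the spirit of those analyses, and we do not claim these devices as new. Ibrahimpur and Swamy [12] give a simple analysis of a different, randomized algorithm, also with ratio $O(\log S)$.

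### B. Network setting

There are $K$ users and $\Lambda$ cache states. Each state stores a fraction $\gamma$ of the library, where $t=\Lambda\gamma$ is an integer with $1\le t\le\Lambda-1$. (For $t=\Lambda$ the delay is zero.) An association $\mathbf G$ partitions the users into sets $\mathbf G_1,\dots,\mathbf G_\Lambda$.

Let $v_\lambda$ be the number of active users in $\mathbf G_\lambda$, and let $l_1\ge\dots\ge l_\Lambda$ be the sorted entries of $\mathbf V=[v_1,\dots,v_\Lambda]$.

### C. Metrics of interest

As in [1], the delay is that of the delivery scheme of [3], [4]:

$$
T(\mathbf V)=\sum_{\lambda=1}^{\Lambda-t}l_\lambda\frac{\binom{\Lambda-\lambda}{t}}{\binom{\Lambda}{t}}. \tag{1}
$$

We write $\overline T(\mathbf G)$ for its average, taken over random activity in Section II and over time slots in Section III. The optimum is $\overline T^*=\min_{\mathbf G}\overline T(\mathbf G)$.

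### D. Our contribution

- In Section II-A, we recover the bounds for arbitrary independent activity without importing any order-statistics theorem.
- In Section II-B, we prove the scaling law for uniform activity and association at fixed $\gamma$, and we correct its low-activity case. The proof needs no tail asymptotics and no second moments.
- In Section III, we prove the approximation guarantee for the algorithm of [1], under the original assumption of at least $\Lambda$ requests per slot, with an explicit constant.

All proofs start from (1). Citations within them only give credit.

### E. Notations

We write $[n]=\{1,\dots,n\}$ and $u^+=\max(u,0)$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. Throughout,

$$
R=\frac{\Lambda-t}{1+t},\qquad \theta=\frac{t}{\Lambda-1}.
$$

## II. Main Results: Statistical Approach

Here user $k$ is active with probability $p_k$, independently of the other users. Let $\mu_\lambda$ and $\sigma_\lambda^2$ be the mean and variance of $v_\lambda$, and let $\mu=\frac1\Lambda\sum_kp_k$.

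We first rewrite (1). The identity below counts transmissions by the set of states that they serve, and is implicit in the schemes of [3], [4].

**Lemma 1.** *Fix $\mathbf V$, let $\bar v$ be the mean of its entries, and let $Q$ be a uniformly random $(t+1)$-subset of $[\Lambda]$. Then*

$$
T(\mathbf V)=R\,E_Q\Big[\max_{\lambda\in Q}v_\lambda\Big], \tag{2}
$$

*and*

$$
\bar v\ \le\ \theta l_1+(1-\theta)\bar v\ \le\ T(\mathbf V)/R\ \le\ l_1. \tag{3}
$$

*Proof.* Relabel the states so that $v_\lambda=l_\lambda$. Exactly $\binom{\Lambda-\lambda}{t}$ sets $Q$ have smallest element $\lambda$, and $\binom{\Lambda}{t+1}=R\binom\Lambda t$. This gives (2) and the last inequality in (3).

The set $Q$ contains state $1$ with probability $(t+1)/\Lambda$. Otherwise, its expected maximum is at least the mean of the other loads. Hence

$$
\frac{T(\mathbf V)}R\ge\frac{t+1}{\Lambda}\,l_1+\frac{\Lambda-t-1}{\Lambda}\cdot\frac{\Lambda\bar v-l_1}{\Lambda-1}
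=\theta l_1+(1-\theta)\bar v\ge\bar v.\qquad\square
$$

### A. Performance analysis with arbitrary activity levels

Let $A=\max_\lambda|\mathbf G_\lambda|$, and let $B_\lambda$ be binomial with $|\mathbf G_\lambda|$ trials and mean $\mu_\lambda$. For integers $x\ge0$, define

$$
F_1(\lambda,x)=\begin{cases}P[B_\lambda\le x]&\text{if }x\ge\mu_\lambda,\\0&\text{otherwise,}\end{cases}
\qquad
F_2(\lambda,x)=\begin{cases}P[B_\lambda\le x]&\text{if }x\le\mu_\lambda-1,\\1&\text{otherwise.}\end{cases}
$$

In [1], $F_1$ is unspecified for $\mu_\lambda-1<x<\mu_\lambda$. Our proof allows any value up to $P[B_\lambda\le x]$.

**Theorem 1.** *For independent activity and any association $\mathbf G$,*

$$
\overline T(\mathbf G)\le R\left(A-\sum_{x=0}^{A-1}\max\Big(0,\,1-\Lambda+\sum_{\lambda=1}^\Lambda F_1(\lambda,x)\Big)\right), \tag{4}
$$

$$
\overline T(\mathbf G)\ge R\theta\left(A-\frac1\Lambda\sum_{x=0}^{A-1}\sum_{\lambda=1}^\Lambda F_2(\lambda,x)\right)+R(1-\theta)\mu. \tag{5}
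$$

*Proof.* See Appendix A. $\square$

The next statement gives both scaling bounds of [1, Theorem 2] with constant $1$.

**Theorem 2.** *For independent activity and any association $\mathbf G$,*

$$
R\mu\le\overline T(\mathbf G)\le R\left(\mu+\sqrt{\sum_{\lambda=1}^\Lambda\big(\sigma_\lambda^2+(\mu_\lambda-\mu)^2\big)}\right).
$$

*Proof.* See Appendix B. $\square$

### B. Performance analysis with uniform activity level

In the *uniform setting*, each user is independently active with the same probability $p\in(0,1]$, and each state has $I=K/\Lambda$ users. Thus

$$
\mu=Ip,\qquad R\mu=\frac{Kp(1-\gamma)}{1+t}.
$$

Let $F$ be the distribution function of $\mathrm{Bin}(I,p)$.

**Theorem 3.** *In the uniform setting,*

$$
R\big(\theta E[l_1]+(1-\theta)\mu\big)\le\overline T(\mathbf G)\le R\,E[l_1],
\qquad E[l_1]=I-\sum_{x=0}^{I-1}F(x)^\Lambda.
$$

*Moreover, the delay is exactly $\overline T(\mathbf G)=R\big(I-\sum_{x=0}^{I-1}F(x)^{t+1}\big)$.*

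*Proof.* See Appendix C. $\square$

We now turn to the scaling law.

**Theorem 4.** *In the uniform setting, put*

$$
n=t+1,\qquad z=e+\frac{2\ln n}{\mu},\qquad \xi=\frac{\ln n}{\ln z}.
$$

*Then*

$$
\max\Big\{\mu,\ \tfrac12\min\{I,\lfloor\xi\rfloor\}\Big\}\ \le\ \frac{\overline T(\mathbf G)}R\ \le\ \min\{I,\ 3(\mu+\xi)\}. \tag{6}
$$

*Consequently, for fixed $\gamma\in(0,1)$ and $\Lambda\to\infty$,*

$$
\overline T(\mathbf G)=
\begin{cases}
\Theta(R\mu)&\text{if }\mu=\Omega(\log\Lambda),\\[2pt]
\Theta\big(R\min\{I,h\}\big)&\text{if }\mu=\Omega\big(\tfrac1{\operatorname{polylog}\Lambda}\big)\text{ and }\mu=o(\log\Lambda),
\end{cases} \tag{7}
$$

*where $h=\log\Lambda\big/\log\frac{\log\Lambda}{\mu}$.*

*Proof.* See Appendix D. $\square$

**Remark 1.** The proof in [1] also takes $\gamma$ to be constant. The first case of (7) is the one stated there. In the second case, [1] states $\Theta(Rh)$. By (7), *that statement holds if and only if $I=\Omega(h)$*, and in particular it holds whenever $K=\Omega(\Lambda\log\Lambda)$. The discrepancy arises because the tail estimate used for this case, [1, Lemma 3], requires a threshold of at most $(\log I)^c$. That restriction, which would imply $I=\Omega(h)$, was not carried into the theorem.

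**Example 1.** Take $I=\lceil\sqrt{\log\Lambda}\rceil$ and $p=1/I$, so that $\mu=1$. No load exceeds $I$, so $\overline T(\mathbf G)\le RI$. This is $o(Rh)$, since $h=\log\Lambda/\log\log\Lambda$. The minimum with $I$ in (7) therefore cannot be dropped.

## III. Main Results: Data-Driven Approach

There are now $S$ time slots. Let $d_{s,k}\in\{0,1\}$ indicate whether user $k$ is active in slot $s$, and let $\mathbf V_s$ be the resulting load vector. Then $\overline T(\mathbf G)=\frac1S\sum_sT(\mathbf V_s)$. As in [1, Theorem 5], we assume that every slot has $d_s=\sum_kd_{s,k}\ge\Lambda$ requests.

### A. The algorithm and its performance bound

Set $\alpha=10\log S/\log\log S$. We take $S\ge3$, so that $\alpha$ is defined and positive. The scaled demands $\bar d_{s,k}=\Lambda d_{s,k}/d_s$ satisfy

$$
0\le\bar d_{s,k}\le1,\qquad\sum_k\bar d_{s,k}=\Lambda. \tag{8}
$$

For a partial association, let $x_{s,\lambda}$ be the sum of $\bar d_{s,k}$ over the users placed in state $\lambda$. Define

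$$
y_s=\frac1\Lambda\sum_{\lambda=1}^\Lambda x_{s,\lambda},\qquad
\Phi=\sum_{s=1}^S\sum_{\lambda=1}^\Lambda\alpha^{\,x_{s,\lambda}-\alpha y_s}.
$$

**Algorithm 2 of [1].** Start from the empty association, and carry out steps 1 and 2 for $k=1,\dots,K$.

1. Tentatively place user $k$ in a state $\hat\lambda$ that minimizes the resulting $\Phi$, breaking ties arbitrarily.
2. Keep this placement if $x_{s,\hat\lambda}<3\alpha+1$ for every $s$. Otherwise undo it and mark $k$ as residual.

Finally, place each residual user in turn in the state whose maximum scaled load from residual users would then be smallest.

The formula printed in step 02 of [1] uses $\lambda$ both for the candidate state and as a summation index. We read these as distinct indices, which gives the potential of [9].

**Theorem 5.** *If $S\ge3$ and every slot has at least $\Lambda$ requests, then the algorithm marks no user as residual, and its output satisfies*

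$$
\overline T(\mathbf G)\le(2\alpha+3)\,\overline T^*=O\!\left(\frac{\log S}{\log\log S}\,\overline T^*\right).
$$

*Proof.* See Appendix E. $\square$

**Remark 2.** The proof bounds every scaled load by $2\alpha+3$ using only (8). Thus step 1 alone achieves maximum load $O(\log S/\log\log S)$ on any vector scheduling instance with $S\ge3$ that is normalized as in (8).

## IV. Conclusions

The delay is $R$ times the expected maximum load in a random set of $t+1$ cache states. In the uniform setting, one parameter bounds this maximum from both sides. For fixed $\gamma$, this gives the scaling law of [1] together with the cap $I$ that its low-activity case needs. In the data-driven setting, with $S\ge3$ and at least $\Lambda$ requests per slot, the inequality that controls the total potential also controls each individual state. The overflow phase can therefore be removed without changing the algorithm's output.

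## Appendix

### A. Proof of Theorem 1

The quantity $1-F_2(\lambda,x)$ is at most $1$ and vanishes for $x>\mu_\lambda-1$. Its sum over integers $x\ge0$ is therefore at most $\mu_\lambda$. So the right side of (5) is at most $R\mu$, and (5) follows from (3).

For (4), we first show that $Ef(v_\lambda)\le Ef(B_\lambda)$ for convex $f$, a fact due to Hoeffding [13]. Let $\bar p$ be the mean activity level in $\mathbf G_\lambda$, and suppose that two of its users have $p_i<\bar p<p_j$. Let $W$ count its other active users. With $p_i+p_j$ held fixed, $Ef(v_\lambda)$ is an affine function of $p_ip_j$ with slope

$$
E[f(W+2)-2f(W+1)+f(W)]\ge0.
$$

Replacing $(p_i,p_j)$ by $(\bar p,\,p_i+p_j-\bar p)$ increases the product, so it does not decrease $Ef(v_\lambda)$. Finitely many such steps make all levels equal to $\bar p$, which proves the comparison.

The function $q(x)=\sum_\lambda P[B_\lambda>x]$ is non-increasing, and $q(A)=0$. Let $c$ be the least non-negative integer with $q(c)\le1$. The pointwise bound $l_1\le c+\sum_\lambda(v_\lambda-c)^+$, used as in [14], gives

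$$
E[l_1]\le c+\sum_\lambda E(B_\lambda-c)^+=c+\sum_{x\ge c}q(x)=\sum_{x=0}^{A-1}\min\{1,q(x)\}.
$$

Since $q(x)\le\Lambda-\sum_\lambda F_1(\lambda,x)$, (4) follows from (3). $\square$

### B. Proof of Theorem 2

By (3), $R\mu\le\overline T(\mathbf G)\le R\,E[l_1]$. Following a classical argument (cf. [15]), note that

$$
l_1\le\mu+\Big(\sum_\lambda(v_\lambda-\mu)^2\Big)^{1/2}.
$$

Take expectations, apply Jensen's inequality, and use $E(v_\lambda-\mu)^2=\sigma_\lambda^2+(\mu_\lambda-\mu)^2$. $\square$

### C. Proof of Theorem 3

The two bounds follow by taking expectations in (3). The maximum of $r$ independent $\mathrm{Bin}(I,p)$ variables has mean $\sum_{x=0}^{I-1}(1-F(x)^r)$. Taking $r=\Lambda$ gives $E[l_1]$. Taking $r=t+1$ and using (2) gives the exact delay. $\square$

### D. Proof of Theorem 4

The loads are independent $\mathrm{Bin}(I,p)$ variables, so (2) gives $\overline T(\mathbf G)=R\,E[Y]$ with $Y=\max(v_1,\dots,v_n)$. Clearly $\mu\le E[Y]\le I$. By definition, $z\ge e$, $z^\xi=n$ and $\xi\le\ln n$.

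*Upper bound.* By Jensen's inequality,

$$
z^{E[Y]}\le E[z^Y]\le nE[z^{v_1}]=n(1-p+pz)^I\le ne^{\mu z}=n^3e^{e\mu}\le z^{3\xi+3\mu}.
$$

Hence $E[Y]\le3(\mu+\xi)$.

*Lower bound.* Let $m=\min\{I,\lfloor\xi\rfloor\}$. We may assume that $m\ge1$. Within each state, choose $m$ disjoint blocks of $b=\lfloor I/m\rfloor\ge I/(2m)$ users. Since $(1-p)^b\le e^{-bp}\le1/(1+bp)$, a block contains an active user with probability at least

$$
\frac1{1+1/(bp)}\ge\frac1{1+2m/\mu}\ge\frac1z.
$$

The blocks are independent, so $P[v_\lambda\ge m]\ge z^{-m}\ge1/n$. Therefore

$$
E[Y]\ge m\big(1-(1-1/n)^n\big)\ge m/2.
$$

This proves (6).

*Scaling.* For fixed $\gamma$, we have $\ln n=\Theta(\log\Lambda)$. If $\mu=\Omega(\log\Lambda)$, then $\xi\le\ln n=O(\mu)$, and (6) gives $E[Y]=\Theta(\mu)$.

In the second case of (7), $g=(\log\Lambda)/\mu$ tends to infinity. Thus $\ln z=\Theta(\log g)$ and $\xi=\Theta(h)$. Also $\mu/h=(\log g)/g\to0$, and $h\to\infty$ because $\log g=O(\log\log\Lambda)$. So (6) gives $E[Y]=\Theta(\min\{I,h\})$. $\square$

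### E. Proof of Theorem 5

Put $u=\log S>1$. Since $0<\log u\le2\sqrt u$, we have $\alpha\ge5\sqrt u$, and hence $\alpha\log\alpha\ge5u$. In particular,

$$
\alpha\ge5,\qquad S^2\le\alpha^\alpha. \tag{9}
$$

We use induction on the users. Suppose that users $1,\dots,k-1$ passed the test in step 2, and place user $k$ tentatively.

*One inequality.* Consider any one of these $k$ placements. Let $a_s$ be the scaled demand of the user being placed, and let $x_{s,\lambda}$, $y_s$ and $\Phi$ denote the values just before the placement. Write

$$
W_s=\sum_\lambda\alpha^{x_{s,\lambda}},\qquad
w_s=\alpha^{-\alpha(y_s+a_s/\Lambda)},\qquad
\delta_{s,\lambda}=\alpha^{x_{s,\lambda}+a_s}-\alpha^{x_{s,\lambda}}.
$$

Choosing state $\lambda$ produces the potential $\sum_sw_s(W_s+\delta_{s,\lambda})$. By convexity, $\alpha^a-1\le\alpha a$ for $a\in[0,1]$, so $\sum_\lambda\delta_{s,\lambda}\le\alpha a_sW_s$. The minimizing state is no worse than the average state, and therefore

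$$
\sum_sw_s\,\delta_{s,\hat\lambda}\ \le\ \sum_sw_sW_s\,\frac{\alpha a_s}{\Lambda}. \tag{10}
$$

*First use: the total potential.* By (10) and the inequality $1+r\le\alpha^r$ for $r\ge0$, the new potential is at most

$$
\sum_sw_sW_s\Big(1+\frac{\alpha a_s}\Lambda\Big)\le\sum_s\alpha^{-\alpha y_s}W_s=\Phi.
$$

So the potential never exceeds its initial value $S\Lambda$.

*Second use: a single state.* We now have $w_sW_s\le\Phi\le S\Lambda$. Also $w_s\ge\alpha^{-\alpha}$, because $y_s+a_s/\Lambda\le1$ by (8). Substituting both bounds in (10) gives

$$
\sum_s\delta_{s,\hat\lambda}\le S\alpha^{\alpha+1}\sum_sa_s.
$$

Sum this over the users placed in a fixed state $\lambda$. The left side telescopes, so the loads after all $k$ placements satisfy

$$
\sum_s\big(\alpha^{x_{s,\lambda}}-1\big)\le S\alpha^{\alpha+1}\sum_sx_{s,\lambda}. \tag{11}
$$

Each of these loads is below $3\alpha+2$, because the earlier users passed the test and user $k$ adds at most $1$. All terms on the left of (11) are non-negative. Hence, by (9), for every $s$ and $\lambda$,

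$$
\alpha^{x_{s,\lambda}}\le S^2\alpha^{\alpha+1}(3\alpha+3)\le\alpha^{2\alpha+3}.
$$

Thus $x_{s,\lambda}\le2\alpha+3<3\alpha+1$. User $k$ passes the test, which completes the induction.

*The delay.* The final load of state $\lambda$ in slot $s$ is $x_{s,\lambda}d_s/\Lambda\le(2\alpha+3)d_s/\Lambda$. By (3), the algorithm's delay in that slot is at most $(2\alpha+3)Rd_s/\Lambda$, while every association has delay at least $Rd_s/\Lambda$. Averaging over the slots proves the theorem. $\square$
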